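# Optimal Bit Complexity for PL Functions in High-Dimensional Decentralized Stochastic Optimization, and the Cost of Communication Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—A network of $m$ nodes is to minimize the average of $m$ functions on $R^d$. Each function is $L$-smooth, and the average has initial gap at most $\Delta$ and satisfies the Polyak-Lojasiewicz (PL) condition with constant $\mu$. Mukherjee and Chakraborty (2025) showed that communication noise barely affects the computational cost of this problem, using $O(\log^2(1/\epsilon)/\epsilon^2)$ communication rounds. This paper determines how much communication the problem requires. Suppose that $\kappa=L/\mu$ is at least a constant multiple of $\sqrt m$, and that $d$ is at least a constant multiple of $(\kappa/\sqrt m)\log(\Delta/\epsilon)\log(md)$. Then every algorithm must broadcast $\Omega(\sqrt m\,d\,\kappa\log(\Delta/\epsilon))$ bits, even with arbitrary messages, common randomness and unlimited local computation. A gradient-skipping method attains this bound with $O(1/\epsilon)$ stochastic gradients, provided the mean-square gradient disagreement at the minimizers is at most $L\Delta$. Two consequences follow in corresponding high-dimensional regimes. Without the PL condition, making the squared gradient norm at most $\epsilon$ takes $\Theta(\sqrt m\,dL\Delta/\epsilon)$ bits. On a fixed network of Gaussian links with noise variance $\sigma_c^2$ and power $P\le\sigma_c^2$, the PL problem takes $\Theta((\sigma_c^2/P)\,\kappa\log(\Delta/\epsilon))$ rounds.**

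***Index Terms*—Decentralized optimization, communication complexity, communication noise, PL condition, lower bounds.**

## I. Introduction

We study $m$ nodes that minimize $f=(1/m)\sum_i f_i$ over $R^d$, where only node $i$ has access to $f_i$ and the links are noisy. The authors of [1], [2] showed that such nodes can skip most of their gradient computations. For PL functions, [1] needs only $O(\log(1/\epsilon)/\epsilon)$ stochastic gradients, which is nearly optimal in $\epsilon$. It still needs $O(\log^2(1/\epsilon)/\epsilon^2)$ rounds, so communication becomes the dominant cost. A power-limited noisy link carries a bounded amount of information per round. The underlying question is therefore how much information the nodes must exchange.

Faster methods are known under strong convexity: $\tilde O(1/\epsilon)$ rounds over noisy links [3], and linear convergence over noiseless digital links [4]. The known lower bounds are of two kinds. Those valid for all algorithms give about $d\log(1/\epsilon)$ bits per node [5], [6], and do not grow with the condition number $\kappa$. Those that grow with $\kappa$, or with its analogue for general smooth functions, either count oracle calls [7], [8] or restrict the updates and the messages [9]–[12]. They leave open whether coding and heavy local computation could remove the factor $\kappa$. In particular, they do not show that the costs $d$ and $\kappa$ must multiply.

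We show that they do, and we also find the dependence on $m$. When $\kappa$ is large compared with $\sqrt m$, the dimension is high and the gradient disagreement is bounded, the optimal number of broadcast bits is
$$\Theta\big(\sqrt m\,d\,\kappa\log(\Delta/\epsilon)\big),$$
with universal constants. The main contribution is the lower bound (Theorem 2). It holds even if each node knows its function completely, the minimizer is unique, and all local gradients vanish there. To our knowledge, no lower bound for unrestricted algorithms previously grew with the product $d\kappa$, even for two nodes.

The matching algorithm (Theorem 1) lets each node skip all but an $O(1/\sqrt m)$ fraction of the iterations. Thus skipping, which [1], [2] used to save computation, also gives the best possible order of communication. The same instances settle the bit complexity of finding stationary points (Corollary 1) and the number of rounds on a fixed Gaussian network (Corollary 2), under the conditions stated there.

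Several ingredients come from earlier work.

- The algorithm is a finite-bit variant of SARAH, PAGE and MARINA [13]–[15], where the $\sqrt m$ rate is known for gradient evaluations or transmitted real numbers.
- Chains of hard coordinates come from [7], [8].
- Tables that verify an answer without revealing it resemble the cheat sheets of [16], and we randomize them as in [17].
- Embedding communication problems through codes and auxiliary variables is in the spirit of [18].
- Step 2 of Lemma 3 is a standard estimate from distributed mean estimation [19], [20].

There are two new ingredients. The first is a globally PL function that reuses one $\Theta(d)$-dimensional workspace at every link of its chain. The second is an isoperimetric argument showing that the links cost $\Omega(md)$ bits each, on average.

**Notation.** $\|\cdot\|$ is the Euclidean or operator norm, $a_+=\max\{a,0\}$, and $\log$ is the natural logarithm. $\mathbb F_2$ is the binary field, and $\gamma$ is the standard Gaussian measure on $R^n$. The letters $c,C$ denote positive universal constants, which may change between occurrences.

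## II. Problem Description and Algorithm Overview

There are $m\ge2$ nodes, and the objective is
$$f(x)=\frac1m\sum_{i=1}^m f_i(x),\qquad x\in R^d.\tag{1}$$
Node $i$ can draw fresh unbiased estimates of $\nabla f_i(x)$ with variance at most $\sigma_g^2$. The assumptions on the functions are those of [1].

*Assumption 1:* Each $\nabla f_i$ is $L$-Lipschitz.

*Assumption 2:* $f$ attains its minimum $f^*$ on a set $\mathcal S^*$, and $f(0)-f^*\le\Delta$.

*Assumption 3:* $\|\nabla f(x)\|^2\ge2\mu(f(x)-f^*)$ for all $x$. We write $\kappa=L/\mu$.

*Assumption 4:* $(1/m)\sum_i\|\nabla f_i(x)\|^2\le\sigma_*^2$ for all $x\in\mathcal S^*$.

We use two models of communication. Both allow common randomness.

*Broadcast model.* Nodes post bits that all nodes see, and each bit is counted once. The previous bits and the common randomness determine who posts next. A lower bound in this model also holds for point-to-point digital links on any graph.

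*Noisy model.* The nodes form a connected graph $G=(V,E)$. In each of $K$ rounds, every node sends each neighbour a vector $z\in R^d$ with $\mathbb E\|z\|^2\le P$. The neighbour receives $z$ plus independent $N(0,(\sigma_c^2/d)I_d)$ noise. This noise satisfies the noise assumption of [1]. Without a power limit, amplification would make the noise irrelevant.

In the lower bounds, a node's messages and output may be any measurable functions of its entire $f_i$, the randomness, and what it has received. An algorithm is *$\epsilon$-accurate* if a node designated in advance, possibly at random, outputs $x$ with $f(x)-f^*\le\epsilon$ with probability at least $0.9$. By Markov's inequality, the guarantee $(1/m)\sum_i\mathbb E[f(x_i)-f^*]\le\epsilon/10$ used in [1] implies this.

For the upper bound, let $\mathcal Q_r(z)$ round each coordinate of $z$, randomly and without bias, to a neighbouring multiple of $r/\sqrt d$. Then $\|\mathcal Q_r(z)-z\|\le r$. Writing the resulting integers in signed unary takes at most
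$$d\,(3+\|z\|/r)\ \text{ bits}.\tag{2}$$
Algorithm 1 describes one stage. All nodes can compute $x(t)$, $v(t)$ and $h_i$ from the posted bits. The vectors $h_i$ start at zero and are kept between stages.

---

**Algorithm 1** Quantized Recursive Gradient Descent With Skipping

**Input:** $x(0)$, $N$, and a bound $\Delta'\ge\mathbb E[f(x(0))-f^*]$.

**Initialization:** $q=\lfloor\sqrt m\rfloor$, $\theta=1/q$, $r=\sqrt{L\Delta'/N}$.

**for** $t=0,\dots,N-1$ **do**

1. If $q$ divides $t$ (a *refresh*), each node forms a minibatch estimate $g_i$ of $\nabla f_i(x(t))$ with variance at most $q^2r^2$. It posts $\mathcal Q_{qr}(g_i-h_i)$, which is added to $h_i$. Set $v(t)=(1/m)\sum_ih_i$.
2. Otherwise, each node independently skips with probability $1-\theta$, using common coins. A node that does not skip posts $\mathcal Q_r(g_i-g_i')$. Here $g_i,g_i'$ are independent estimates of $\nabla f_i(x(t))$ and $\nabla f_i(x(t-1))$, each with variance at most $r^2$. Set $v(t)=v(t-1)+(m\theta)^{-1}\cdot(\text{sum of the posted vectors})$.
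3. Set $x(t+1)=x(t)-v(t)/(2L)$.

**end for**

**Output:** $x(t)$, for a common uniformly random $t\in\{0,\dots,N-1\}$.

---

## III. Convergence Analysis

**Theorem 1:**

(a) Let Assumptions 1–4 hold with $\kappa\ge\sqrt m$ and $\sigma_*^2\le L\Delta$, and let $\epsilon\le\Delta/2$. Starting from $0$, run $\lceil\log_2(\Delta/\epsilon)\rceil$ consecutive stages with $N=\lceil9\kappa\rceil$ and $\Delta'=\Delta,\Delta/2,\dots$. The final output satisfies $\mathbb E[f(x)-f^*]\le\epsilon$. The expected number of bits is $O(\sqrt m\,d\kappa\log(\Delta/\epsilon))$, and the expected number of stochastic gradients per node is
$$O\Big(\frac{\kappa}{\sqrt m}\Big(\log\frac\Delta\epsilon+\frac{\sigma_g^2}{\mu\epsilon}\Big)\Big).\tag{3}$$

(b) Let Assumptions 1–2 hold, with $(1/m)\sum_i\|\nabla f_i(0)\|^2\le L\Delta$ and $L\Delta/\epsilon\ge\sqrt m$. One stage with $N=\lceil9L\Delta/\epsilon\rceil$ gives $\mathbb E\|\nabla f(x)\|^2\le\epsilon$, using $O(\sqrt m\,dL\Delta/\epsilon)$ expected bits.

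*Proof:* Put $e(t)=v(t)-\nabla f(x(t))$ and $\ell_t=\|x(t+1)-x(t)\|$. At a refresh, $\mathbb E\|e(t)\|^2\le2q^2r^2/m\le2r^2$. At any other step, $e(t)-e(t-1)$ has conditional mean zero and conditional second moment at most $(q/m)(L^2\ell_{t-1}^2+3r^2)$. Each such increment affects at most $q$ iterations, and $q^2\le m$. Hence
$$\sum_t\mathbb E\|e(t)\|^2\le5Nr^2+L^2\sum_t\mathbb E\ell_t^2.$$
Smoothness gives
$$4L\,[f(x(t+1))-f(x(t))]\le-\|\nabla f(x(t))\|^2-2L^2\ell_t^2+\|e(t)\|^2.$$
Summing over $t$, we obtain
$$\sum_t\mathbb E\|\nabla f(x(t))\|^2+L^2\sum_t\mathbb E\ell_t^2\le9L\Delta'=9Nr^2.\tag{4}$$
So the output has $\mathbb E\|\nabla f\|^2\le9L\Delta'/N$. This proves the accuracy claim in (b). In (a), the PL condition shows that each stage halves the bound on the expected gap.

By (4) and Cauchy–Schwarz, $L\sum_t\mathbb E\ell_t\le3Nr$. By (2), all executions of Step 2 in a stage therefore cost $O(dmN/q)$ expected bits. At every refresh except the very first, $\mathbb E\|g_i-h_i\|$ is at most $3qr$ plus $L$ times the expected distance from the point of the previous refresh. Between stages, this distance is at most the length of the previous stage's path. Since $N\ge q$, these refreshes also cost $O(dmN/q)$ bits per stage.

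The very first refresh costs at most $md(4+\zeta/(qr))$ expected bits, where $\zeta^2=(1/m)\sum_i\|\nabla f_i(0)\|^2$. In (b), $\zeta\le\sqrt{L\Delta}\le Nr$. In (a), the PL condition implies $f(x)-f^*\ge(\mu/2)\,\mathrm{dist}(x,\mathcal S^*)^2$ [21], so $\zeta\le\sigma_*+L\sqrt{2\Delta/\mu}\le Nr$. Thus every stage costs $O(\sqrt m\,dN)$ bits.

Finally, a node draws $O((N/q)(1+\sigma_g^2/r^2))$ gradients per stage in expectation. Summing over the stages gives (3). ■

## IV. Lower Bound Analysis

**Theorem 2:** There are universal constants $c,C>0$ such that the following holds. Let $m\ge2$ and
$$\kappa\ge C\sqrt m,\qquad\epsilon\le\frac{\Delta}{100},\qquad d\ge C\,\frac{\kappa}{\sqrt m}\,\log\frac\Delta\epsilon\,\log(md).\tag{5}$$
Consider the instances that satisfy Assumptions 1–4 with $\sigma_*=0$ and $\max_i\|\nabla f_i(0)\|^2\le L\Delta$. Any broadcast algorithm that is $\epsilon$-accurate on all of them posts, on at least one of them, an expected number of bits no smaller than
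$$c\,\sqrt m\,d\,\kappa\log(\Delta/\epsilon).$$

We first encode a chain of secret keys in a PL function, and then show that recovering the last key is expensive.

### A. A PL Function That Encodes a Chain of Keys

Call nodes $1,\dots,s$ *senders*, where $s=\lfloor m/2\rfloor$. The remaining nodes hold identical data, and we treat them as one player, the *keeper*. A *chain* of length $T'$ consists of the following data for each link $t=1,\dots,T'$.

- All senders hold a table $\alpha_t:\mathbb F_2^k\to\{1,2,3\}$. The keeper holds a table $\beta_t$ of the same kind.
- Sender $i$ holds a vector $a_{t,i}\in R^n$. We write $\bar a_t=(1/s)\sum_ia_{t,i}$.
- The keeper holds a finite *dictionary* of words $u_{t,j}\in R^n$ with labels $\rho_{t,j}\in\mathbb F_2^k$.

The chain is *consistent*, with *keys* $p_1,\dots,p_{T'}\in\mathbb F_2^k$ and $p_0=0$, if the following hold for every $t$.

1. $\|a_{t,i}\|\le3\sqrt m$ for all $i$. The words of the dictionary have norm at most $2$ and pairwise distances at least $1$.
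2. $\alpha_t(p)=\beta_t(p)$ if and only if $p=p_t$.
3. $\bar a_t$ is within $1/20$ of a word whose label is $p_t-p_{t-1}$.

Thus the tables can verify a key, while the senders' average tells how to obtain it from the previous key.

Choose unit vectors $e(p)\in R^{8k}$, $p\in\mathbb F_2^k$, with pairwise distances at least $1$. They exist by greedy packing in $\{\pm1\}^{8k}/\sqrt{8k}$, since a Hamming ball of radius $2k$ contains at most a fraction $e^{-k}$ of the cube.

Fix a smooth nonincreasing function $\psi$ with $\psi=1$ on $(-\infty,1]$, $\psi=0$ on $[2,\infty)$ and $|\psi'|\le2$. Define
$$\begin{aligned}
\phi(z)&=(1-100\|z\|^2)_+^3,& Q(z)&=1-\phi(z/100),\\
D(v,\alpha)&=\big(v-\alpha\,\psi(|v|/12)\big)^2,& R(z,a)&=\psi(\|z\|/20)\,\big(9-2\langle z,a\rangle\big).
\end{aligned}$$
Extend the tables to $R^{8k}$ by $\hat\alpha_t(y)=\sum_p\alpha_t(p)\,\psi(5\|y-e(p)\|)$, and define $\hat\beta_t$ likewise.

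Fix an integer $\nu\ge1$ and put $A_t=e^{-t/(2\nu)}$. The variable $x$ consists of $T'$ blocks $A_t\cdot(y_t,v_t,v_t')\in R^{8k+2}$ and one workspace $w\in R^n$. Put $y_0=e(0)$ and
$$\begin{aligned}
b_t&=1-\psi(3|v_t-v_t'|)\sum_p\phi(y_t-e(p)),\qquad S_t=b_1+\dots+b_t,\\
H_t&=b_t+(\|y_t\|-2)_+^2+100D(v_t,\hat\alpha_t(y_t))+100D(v_t',\hat\beta_t(y_t)),\\
\omega_t&=\psi(8S_{t-1})\,\big(1-\psi(4b_t)\big),\\
\Gamma_t&=\sum_{p,j}\psi(5\|y_{t-1}-e(p)\|)\;\psi(5\|w/A_t-u_{t,j}\|)\;Q\big(y_t-e(p+\rho_{t,j})\big).
\end{aligned}$$
For a small universal constant $\eta>0$, the hard function is
$$F=\sum_tA_t^2H_t+\eta\|w\|^2+\sum_t\omega_tA_t^2\big[\eta R(w/A_t,\bar a_t)+\eta^2\Gamma_t\big].\tag{6}$$
The number $b_t\in[0,1]$ measures how far block $t$ is from holding its key. The gate $\omega_t$ gives the workspace to the first unfinished link. The term $R$ then pulls the workspace toward the senders' average, and $\Gamma_t$ pulls $y_t$ toward the next key.

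We split $F$ among the nodes as follows. Let
$$F^0=\sum_tA_t^2\big[100D(v_t',\hat\beta_t(y_t))+\eta^2\omega_t\Gamma_t\big].$$
Each keeper node gets $F_i=\frac m{m-s}F^0$. Sender $i$ gets $F_i=\frac ms(F-F^0)$, with each $\bar a_t$ replaced by $a_{t,i}$. Each $F_i$ depends only on that node's data. Since $R$ is affine in $a$, the average of the $F_i$ is $F$.

Let $x^0$ have all blocks zero and $w=(50,0,\dots,0)$.

**Lemma 1:** There are universal constants $\eta>0$ and $C_1\ge1$ such that, for every consistent chain:

(i) Each $\nabla F_i$ is $C_1\sqrt m$-Lipschitz.

(ii) $F(x)$ is at least the sum of $A_t^2$ over those $t$ with $\|y_t-e(p_t)\|\ge1/10$.

(iii) $F$ vanishes at exactly one point, and every $\nabla F_i$ vanishes there. Also $F(x^0)\le2\nu$ and $\|\nabla F_i(x^0)\|\le1$.

(iv) $F\le C_1\nu\|\nabla F\|^2$ everywhere.

*Proof:* In every sum over $p$ or $(p,j)$, the summands have disjoint supports. So $b_t$ and $H_t$, as functions of $(y_t,v_t,v_t')$, have $C$-Lipschitz gradients. Below, $\nabla b_t$ and $\nabla H_t$ refer to these normalized variables. Since $b_t\ge0$, we have $\|\nabla b_t\|^2\le Cb_t$.

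*Smoothness.* The sets $U_t=\{S_{t-1}<1/4<b_t\}$ are pairwise disjoint. Outside $U_t$, the gate $\omega_t$ and its first two derivatives vanish. On $U_t$, because the scales decrease,
$$\|\nabla_xS_{t-1}\|^2\le CS_{t-1}/A_t^2\le C/A_t^2,\qquad\|\nabla_x^2S_{t-1}\|\le C/A_t^2.$$
Hence at any point, at most one term of the last sum in (6) contributes. If it is term $t$, its value, gradient and Hessian are bounded by
$$C\eta A_t^2,\qquad C\eta A_t,\qquad C\eta,\tag{7}$$
respectively, where we used $\|\bar a_t\|\le3$. Replacing $\bar a_t$ by $a_{t,i}$ multiplies these bounds by $O(\sqrt m)$. The other terms of (6) act on separate blocks. This proves (i).

*One block.* Call block $t$ *settled* if both of its $D$-terms are below $1/100$. We have $|\partial_vD|\ge\sqrt D$ and $|\partial_vb_t|\le6$, and similarly for $v'$. In an unsettled block, the larger $D$-term therefore satisfies
$$\|\nabla H_t\|\ge40\sqrt D\ge4.\tag{8}$$
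In a settled block, $v_t$ and $v_t'$ are within $1/10$ of $\hat\alpha_t(y_t)$ and $\hat\beta_t(y_t)$. Condition 2 then gives $b_t=1-\phi(y_t-e(p_t))$, and
$$H_t=H_t^0(y_t)+100(v_t-\hat\alpha_t(y_t))^2+100(v_t'-\hat\beta_t(y_t))^2,$$
where $H_t^0(y)=1-\phi(y-e(p_t))+(\|y\|-2)_+^2$. The functions $\hat\alpha_t,\hat\beta_t$ are $30$-Lipschitz. By the chain rule, for any differentiable function $g$ of $y_t$, a settled block satisfies
$$\|\nabla(H_t^0+g)\|\le61\|\nabla(H_t+g)\|.\tag{9}$$

It follows that every block satisfies
$$H_t\le C\|\nabla H_t\|^2+\mathbf 1[b_t>1/2].\tag{10}$$
Indeed, $(\|y_t\|-2)_+^2\le\|\nabla H_t\|^2/4$, because the other terms of $H_t$ do not depend on $y_t$ when $\|y_t\|\ge2$. In an unsettled block, (8) bounds all the remaining terms. In a settled block, the two squares are bounded using $\partial_vH_t$ and $\partial_{v'}H_t$. If moreover $b_t\le1/2$, direct differentiation gives $\|\nabla H_t^0\|^2\ge300\,b_t$, and (9) applies.

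*Values.* For $\|a\|\le3$ we have $\|z\|^2+R(z,a)\ge0$. Since $\sum_t\omega_t\le1$, this gives $F\ge\sum_tA_t^2H_t$. If $H_t<1$, the block is settled and $\|y_t-e(p_t)\|<1/10$. This proves (ii).

The equation $F=0$ holds exactly when $y_t=e(p_t)$ and $v_t=v_t'=\alpha_t(p_t)$ for all $t$, and $w=0$. Near this point all gates vanish, and each remaining term is minimized at it. Near $x^0$, the gated terms vanish and $H_t=1+100v_t^2+100v_t'^2$. Hence $F(x^0)\le\nu+2500\eta$ and $\|\nabla F_i(x^0)\|\le300\eta$. This proves (iii).

*The PL inequality.* If $S_{T'}\le1/8$, all gates vanish nearby and (10) gives (iv). Otherwise, let $\tau$ be the first index with $S_\tau>1/8$. The gates with $t<\tau$ vanish nearby, so (7) gives
$$\Big(\sum_tA_t^2\|\nabla H_t\|^2+4\eta^2\|w\|^2\Big)^{1/2}\le\|\nabla F\|+C\eta A_\tau.\tag{11}$$
We claim that, if $\eta$ is small enough,
$$\|\nabla F\|\ge\eta^3A_\tau.\tag{12}$$
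Suppose not. If $b_\tau\le1/2$, then (10) and (11) give $A_\tau^2/8\le\sum_{t\le\tau}A_t^2b_t\le C\eta^2A_\tau^2$, which is false. So $b_\tau>1/2$. Consequently $\omega_\tau=1$, $\nabla\omega_\tau=0$, and all other gates vanish nearby. By (8) and (11), all blocks $t\le\tau$ are settled. In particular, $\|y_{\tau-1}-e(p_{\tau-1})\|<1/10$.

Put $z=w/A_\tau$. The bound on $\nabla_wF$ shows that the gradient of $\|z\|^2+R(z,\bar a_\tau)$ has norm at most $C\eta$. This gradient equals $2(z-\bar a_\tau)$ for $\|z\|\le20$, and has norm at least $9$ otherwise. Thus $\|z-\bar a_\tau\|\le1/20$. By Condition 3, $\Gamma_\tau=Q(y_\tau-e(p_\tau))$ near the current point. Now (9) gives
$$\big\|\nabla_y\big[H_\tau^0(y)+\eta^2Q(y-e(p_\tau))\big]\big\|\le61\eta^3\quad\text{at }y=y_\tau.\tag{13}$$

Let $\varrho=\|y_\tau-e(p_\tau)\|$. Since $b_\tau>1/2$, we have $\varrho>0.04$. Differentiate in the unit direction of $y_\tau-e(p_\tau)$. Each of $1-\phi$, $(\|y\|-2)_+^2$ and $Q$ has a nonnegative derivative. If $\varrho\le4$, the derivative of $Q$ is at least $10^{-3}$. If $\varrho>4$, the derivative of $(\|y\|-2)_+^2$ is at least $1$. Either case contradicts (13) for small $\eta$. This proves (12), and we now fix $\eta$.

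By (7), (10), (11) and $\sum_{t\ge\tau}A_t^2\le2\nu A_\tau^2$, we have $F\le C(\|\nabla F\|^2+\nu A_\tau^2)$. Together with (12), this proves (iv). ■

### B. The Cost of Recovering the Last Key

We use two published results.

*Unique disjointness* [22]. Two players hold subsets of an $N$-element set that have at most one common element. Deciding whether the subsets intersect, with common randomness and error at most $1/3$, requires $\Omega(N)$ bits.

*Gaussian isoperimetry* [23]. Let $\Phi$ be the standard normal distribution function. If $\gamma(\mathcal A)=\Phi(-u)$, then the $\varrho$-neighbourhood of $\mathcal A$ has measure at least $\Phi(\varrho-u)$.

The next lemma says that a likelihood cannot concentrate on a tiny set at points where its logarithm is nearly flat.

**Lemma 2:** Let $n\ge C$. Let $\Lambda:R^n\to(0,1]$ be smooth, with $\log\Lambda(z)+800\|z\|^2$ convex. Let $\mathcal A$ be a Borel set with $\gamma(\mathcal A)\le e^{-n/40}$, on which $\|\nabla\log\Lambda\|\le\sqrt n/20$. Then
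$$\int_{\mathcal A}\Lambda\,d\gamma\le e^{-cn}\int\Lambda\,d\gamma.$$

*Proof:* For $\lambda>0$, let $\mathcal A_\lambda=\mathcal A\cap\{\Lambda>\lambda\}$. If this set has positive measure, write $\gamma(\mathcal A_\lambda)=\Phi(-u)$. Then $u\ge\sqrt n/10$. Its $\varrho$-neighbourhood has measure at least
$$\Phi(\varrho-u)\ge e^{u\varrho-\varrho^2/2}\,\Phi(-u).$$
By convexity, $\Lambda>\lambda\exp(-\varrho\sqrt n/20-800\varrho^2)$ on this neighbourhood. Integrating over $\lambda$ gives
$$\int_{\mathcal A}\Lambda\,d\gamma\le\exp\big(-\varrho\sqrt n/20+801\varrho^2\big)\int\Lambda\,d\gamma.$$
Take $\varrho=\sqrt n/40000$. ■

We now define the *planted law* $\mathbb P$ on chains of length $T$. Put $\delta=40/\sqrt s$ and $M=\lceil e^{n/30}\rceil$. Draw the increments $r_t=p_t-p_{t-1}$ independently and uniformly. Given them, draw each link independently as follows.

- For each $p$ independently, $(\alpha_t(p),\beta_t(p))$ is a uniform equal pair if $p=p_t$, and a uniform unequal pair otherwise.
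- Draw $M$ independent dictionary entries, with $\sqrt n\,u_{t,j}\sim\gamma$ and independent uniform labels. Choose one entry uniformly, overwrite its label by $r_t$, and call its word $z_t/\sqrt n$.
- Set $a_{t,i}=(z_t+\xi_{t,i}/\delta)/\sqrt n$, with independent $\xi_{t,i}\sim\gamma$.

The *broken law* $\mathbb P_\tau$ differs only at link $\tau$. There, no label is overwritten, and $z_\tau\sim\gamma$ is drawn independently of everything else.

**Lemma 3:** There are universal constants $c_0,C_0>0$ such that the following holds. Let $T\le d$, $d/2\le n\le d$, $k=\lceil\log_2(Tmd)\rceil$ and $d\ge C_0\log(md)$. Under $\mathbb P$:

(a) The chain is consistent with probability at least $0.99$.

(b) If a broadcast protocol posts exactly $B\le c_0Tmd$ bits, the last $k$ of which are a guess of $p_T$, then the guess is correct with probability at most $1/2$.

*Proof:* We choose $c_0$ small, and then $C_0$ large.

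A $\chi_n^2$ variable is below $n/2$ with probability at most $e^{-n/11}$, and above $4n$ with probability at most $e^{-0.8n}$. Also $\bar a_t-z_t/\sqrt n\sim N(0,I_n/(1600n))$. So consistency fails with probability at most $T[M^2e^{-n/11}+(M+s+1)e^{-0.8n}]\le0.01$. This proves (a).

For (b), include all randomness of the protocol in its common coins. Let $\Pi_j$ be the first $j$ posted bits.

*Step 1: For every $\tau$, the guess is correct under $\mathbb P_\tau$ with probability at most $0.1$.*

Suppose this fails for some $\tau$. We solve unique disjointness for sets $X,Y\subseteq\mathbb F_2^k$. One player simulates the senders, and the other simulates the keeper.

Under $\mathbb P_\tau$, the increment $r_\tau$ affects only the tables with $t\ge\tau$. The players draw all other data with common coins. They also draw a uniform $g\in\mathbb F_2^k$, and independent uniform permutations $\sigma_{t,p}$ of $\{1,2,3\}$. Put $q_t=g+\sum_{t'\le t,\,t'\ne\tau}r_{t'}$. For $t\ge\tau$, they set
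$$\alpha_t(p)=\begin{cases}\sigma_{t,p}(1),&p-q_t\in X,\\ \sigma_{t,p}(2),&\text{otherwise},\end{cases}\qquad
\beta_t(p)=\begin{cases}\sigma_{t,p}(1),&p-q_t\in Y,\\ \sigma_{t,p}(3),&\text{otherwise}.\end{cases}$$
If $X\cap Y=\{p^*\}$, the data have exactly the law $\mathbb P_\tau$, with $r_\tau=g+p^*$.

The players run the protocol, subtract $q_T$ from its guess, and use two more bits to check whether the result lies in $X\cap Y$. They never accept disjoint sets, and they accept intersecting sets with probability above $0.1$. Eleven repetitions solve unique disjointness with $11(B+2)$ bits. This is impossible for small $c_0$, since $B\le c_02^k$.

*Step 2: Little is learned about some link.*

Work under $\mathbb P$. Let $Z$ comprise the common coins, increments, tables, dictionaries and all $z_t$. Given $Z$, the collection $\xi=(\xi_{t,i})$ is standard Gaussian and determines the transcript. Put $\hat\xi_{t,i}(j)=\mathbb E[\xi_{t,i}\mid Z,\Pi_j]$.

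Conditioning a standard Gaussian vector on an event of probability $\lambda$ moves its mean by at most $\sqrt{2\log(1/\lambda)}$, by Jensen's inequality for the moment generating function. The transcript has entropy at most $B\log2$, so
$$\sum_{t,i}\mathbb E\|\hat\xi_{t,i}(B)\|^2\le2B.$$
Given $Z$, the event that the transcript takes a specified value is a product of events, one for each sender. Different senders' noises therefore remain independent given $(Z,\Pi_B)$. Hence, for $i\ne i'$,
$$\mathbb E\langle\hat\xi_{t,i}(B),\hat\xi_{t,i'}(B)\rangle=\mathbb E\langle\xi_{t,i},\xi_{t,i'}\rangle=0.$$
So there is a link $\tau$ for which the martingale $W_j=\delta\sum_i\hat\xi_{\tau,i}(j)$ satisfies $\mathbb E\|W_B\|^2\le2\delta^2B/T\le Cc_0n$. Doob's inequality gives
$$\mathbb P\big(\max_j\|W_j\|>\sqrt n/20\big)\le0.01.\tag{14}$$

*Step 3: Comparing the planted and broken laws at this link.*

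Let $\mathcal D$ be the dictionary of link $\tau$. Condition on all of $Z$ except $(z_\tau,\mathcal D)$. The conditioning variables have the same law under $\mathbb P$ and $\mathbb P_\tau$, and they determine $r_\tau$ and $p_T$.

For a bit string $\pi$ of length $j$, under either law,
$$\Pr(\Pi_j=\pi\mid z_\tau=z,\mathcal D)=\Lambda_\pi(z)\,I_\pi(\mathcal D).$$
Here $I_\pi\in\{0,1\}$ indicates that the keeper would post its bits of $\pi$, and $\Lambda_\pi(z)$ is the probability that all senders would post theirs. The senders see $z$ only through the vectors $\delta z+\xi_{\tau,i}$. Therefore $\Lambda_\pi(z)$ equals $e^{-\delta^2s\|z\|^2/2}=e^{-800\|z\|^2}$ times the Laplace transform of a nonnegative measure.

So either $\Lambda_\pi$ is identically zero, or it is smooth and positive with $\log\Lambda_\pi(z)+800\|z\|^2$ convex. Differentiating under the integral gives
$$\nabla\log\Lambda_{\Pi_j}(z_\tau)=W_j.\tag{15}$$

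Put $g_\pi=\mathbb E_\tau I_\pi(\mathcal D)$ and $g_\pi^+(z)=\mathbb E[I_\pi(\mathcal D)\mid z_\tau=z]$. With respect to counting measure times $\gamma$, the pair $(\Pi_j,z_\tau)$ has density $\Lambda_\pi(z)g_\pi$ under $\mathbb P_\tau$. Under $\mathbb P$, it has density $\Lambda_\pi(z)g_\pi^+(z)$. Define the exceptional set
$$\mathcal E_\pi=\{z:\ g_\pi^+(z)>2g_\pi+4^{-B}\}.$$

We show that this set is tiny. Let $J$ count the entries of $\mathcal D$ that have label $r_\tau$ and word in $\mathcal E_\pi/\sqrt n$. Under $\mathbb P_\tau$, this count is binomial with mean $\bar J=M2^{-k}\gamma(\mathcal E_\pi)$. The definition of planting gives
$$M2^{-k}\int_{\mathcal E_\pi}g_\pi^+\,d\gamma=\mathbb E_\tau[I_\pi J].$$
By the Chernoff bound $\mathbb P_\tau(J>2\bar J)\le e^{-\bar J/3}$,
$$(2g_\pi+4^{-B})\bar J\le\mathbb E_\tau[I_\pi J]\le2g_\pi\bar J+Me^{-\bar J/3}.$$
Thus $\bar J\le\max\{1,3\log(4^BM)\}\le5B+n$, and
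$$\gamma(\mathcal E_\pi)\le2^k(5B+n)/M\le\tfrac12e^{-n/40}.\tag{16}$$

The exceptional set of the empty string is empty. Suppose that $z_\tau\in\mathcal E_{\Pi_B}$ and that the event in (14) does not occur. By (15), some proper prefix $\pi$ of the transcript then satisfies $z_\tau\in\mathcal A_\pi$, where
$$\mathcal A_\pi=\big\{z\in(\mathcal E_{\pi0}\cup\mathcal E_{\pi1})\setminus\mathcal E_\pi:\ \|\nabla\log\Lambda_\pi(z)\|\le\sqrt n/20\big\}.$$
By (16), Lemma 2 applies to $\mathcal A_\pi$. The planted probability of this event is therefore at most
$$\sum_{j<B}\sum_{|\pi|=j}(2g_\pi+4^{-B})\,e^{-cn}\int\Lambda_\pi\,d\gamma\le3Be^{-cn}.$$
Here we used $\Lambda_\pi\le1$ and $\sum_{|\pi|=j}g_\pi\int\Lambda_\pi\,d\gamma=1$.

Outside the exceptional sets, comparing the two densities gives
$$\mathbb P(\text{correct guess},\ z_\tau\notin\mathcal E_{\Pi_B})\le2\,\mathbb P_\tau(\text{correct guess})+2^{-B}.$$
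Average over the conditioning, and apply Step 1 and (14). The planted success probability is at most $0.2+2^{-B}+3Be^{-cn}+0.01\le1/2$. ■

### C. Proof of Theorem 2 and Consequences

*Proof of Theorem 2:* Set
$$\nu=\Big\lfloor\frac{\kappa}{2C_1^2\sqrt m}\Big\rfloor,\qquad T=\Big\lfloor\nu\log\frac{\Delta}{11\epsilon}\Big\rfloor,\qquad k=\lceil\log_2(Tmd)\rceil,$$
and $n=d-(T+\nu)(8k+2)$. For $C$ large in (5), we have $\nu\ge1$ and $T\ge c(\kappa/\sqrt m)\log(\Delta/\epsilon)$, and the hypotheses of Lemma 3 hold.

Draw a chain from $\mathbb P$, and append $\nu$ links. Each new link copies the tables of link $T$, has $a_{t,i}=0$, and has the single word $0$ with label $0$. If the original chain is consistent, so is the extended one, and every new key equals $p_T$.

Define
$$f_i(x)=\lambda F_i(x^0+x/\ell),\qquad\lambda=\frac\Delta{2\nu},\qquad\ell^2=\frac{C_1\sqrt m\,\lambda}{L}.$$
A node whose data violate Condition 1 uses the zero function instead.

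For a consistent chain, Lemma 1 gives Assumptions 1, 2 and 4 with $\sigma_*=0$ and $f^*=0$. It also gives $\|\nabla f_i(0)\|^2\le\lambda^2/\ell^2\le L\Delta$ and
$$\|\nabla f\|^2\ge\frac{L}{C_1^2\sqrt m\,\nu}\,f\ge2\mu f.$$
So the instance belongs to the class of the theorem. If $f(x)\le\epsilon$, then
$$F(x^0+x/\ell)\le\frac{2\nu\epsilon}\Delta\le\frac{2\nu}{11}\,e^{-T/\nu}<\frac12\sum_{t=T+1}^{T+\nu}A_t^2.$$
Decode each of the last $\nu$ blocks to its nearest codeword. By Lemma 1(ii), the majority, weighted by $A_t^2$, is $p_T$.

Suppose an $\epsilon$-accurate algorithm posts at most $c_0Tmd/200$ expected bits on every instance of the class. Extend its rules arbitrarily wherever they are undefined. Stop it after $\lceil c_0Tmd/2\rceil$ bits, pad its transcript to this length, and let the designated node post its decoded guess.

The resulting protocol posts at most $c_0Tmd$ bits on every chain. By Markov's inequality and Lemma 3(a), it is correct under $\mathbb P$ with probability at least $0.9-0.01-0.01$. This contradicts Lemma 3(b). The theorem follows because $Tmd\ge c\sqrt m\,d\kappa\log(\Delta/\epsilon)$. ■

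**Corollary 1:** Let $L\Delta/\epsilon\ge C\sqrt m$ and $d\ge C\,\frac{L\Delta}{\sqrt m\,\epsilon}\log(md)$. Consider the instances satisfying Assumptions 1–2 and $(1/m)\sum_i\|\nabla f_i(0)\|^2\le L\Delta$. The minimax expected number of broadcast bits needed to find $x$ with $\|\nabla f(x)\|^2\le\epsilon$, with probability at least $0.9$, is
$$\Theta\big(\sqrt m\,dL\Delta/\epsilon\big).$$

*Proof:* Take $\mu=50\epsilon/\Delta$. On a $\mu$-PL instance, such a point has gap at most $\Delta/100$, so Theorem 2 gives the lower bound. Theorem 1(b), applied with $\epsilon/10$, gives the upper bound. ■

**Corollary 2:** In the noisy model, assume (5) and $d\log(1+P/\sigma_c^2)\ge1$. Let $K^*$ be the least number of rounds needed for $\epsilon$-accuracy on all instances satisfying Assumptions 1–4 with $\sigma_*^2\le L\Delta$. Then
$$\frac{c\sqrt m\,\kappa\log(\Delta/\epsilon)}{|E|\log(1+P/\sigma_c^2)}\ \le\ K^*\ \le\ C\,\mathrm{diam}(G)\sqrt m\Big(1+\frac{\sigma_c^2}P\Big)\kappa\log\frac\Delta\epsilon.\tag{17}$$
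The upper bound is attained with the gradient count (3). In particular, if $P\le\sigma_c^2$, then $K^*=\Theta((\sigma_c^2/P)\,\kappa\log(\Delta/\epsilon))$, with constants depending only on $G$.

*Proof:* For the lower bound, we simulate each use of a link with broadcast bits, by rejection sampling in the manner of [24]. Let $\mathsf P_z$ be the output law for input $z$, and let $\mathsf Q=N(0,(P+\sigma_c^2)I_d/d)$. The power limit gives
$$\mathbb E\,\mathrm{KL}(\mathsf P_z\|\mathsf Q)\le\mathsf C:=\tfrac d2\log(1+P/\sigma_c^2).$$
The transmitting node draws $Y\sim\mathsf P_z$ and posts, in unary, its level $l=\lceil\log_2(d\mathsf P_z/d\mathsf Q)(Y)\rceil_+$. The negative part of a log-likelihood ratio has bounded mean, so $\mathbb El=O(1+\mathsf C)$.

The node then runs rejection sampling on a common sequence of $\mathsf Q$-samples, with target $\mathsf P_z$ conditioned on level $l$. It posts the accepted index using a prefix code of logarithmic length. The accepted sample has law exactly $\mathsf P_z$. Given $z$ and $l$, its index has mean $2^l/\mathsf P_z(\text{level }l)$. The conditional entropy of $l$ given $z$ is at most $1+\mathbb El$ bits, so one simulated use costs $O(1+\mathsf C)=O(\mathsf C)$ expected bits. There are $2K|E|$ uses, and Theorem 2 gives the left side of (17).

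For the upper bound, apply Theorem 1(a) with $\epsilon/30$. Divide each message into $d$-bit packets, padding the last. Every message has at least $d$ bits, so the expected number of packets is $O(\sqrt m\,\kappa\log(\Delta/\epsilon))$. Stop after $30$ times this bound.

Forward each packet along a shortest-path tree rooted at its source. On each hop, use a code in $\{\pm\sqrt{P/d}\}^{8d}$ with $2^d$ words and Hamming distance at least $2d$. Send the codeword as eight vectors, each repeated $n_0=\lceil2\sigma_c^2/P\rceil$ times. Nearest-codeword decoding fails with probability at most $2^d\exp(-n_0dP/\sigma_c^2)\le e^{-d}$.

By (5) and a union bound, some hop fails with probability at most $1/30$. Truncation and inaccuracy each have probability at most $1/30$. Thus, with probability at least $0.9$, all nodes output the same $\epsilon$-optimal point. Each packet takes at most $8n_0\,\mathrm{diam}(G)$ rounds, which proves the right side of (17). ■

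*Remark 1:* The upper bound in (17) extends to any noise with conditional mean zero and conditional variance at most $\sigma_c^2$ given the past, at the cost of a factor $O(\log(m\kappa\log(\Delta/\epsilon)))$. With $n_0=\lceil64\sigma_c^2/P\rceil$, Chebyshev's inequality bounds the conditional decoding error by $1/16$. A majority of $j$ such transmissions then fails with probability at most $2^{-j}$, and a union bound finishes the argument. This needs no condition on $d$.

*Remark 2:* The gradient count (3) has no logarithmic factor in its $1/\epsilon$ term. It decreases with the network size as $1/\sqrt m$, whereas the count in [1] decreases as $1/m$. Our optimality claims concern communication only.

## V. Conclusion and Future Work

We determined the broadcast bit complexity of decentralized PL optimization up to universal constants, in the regime (5) and under bounded gradient disagreement. In this regime, no coding scheme and no amount of local computation improves on the order attained by quantized gradient descent with skipping. The same construction gives the bit complexity of finding stationary points in high dimension. It also shows that, on a fixed Gaussian network with $P\le\sigma_c^2$, the noise-to-power ratio necessarily multiplies the full iteration count $\kappa\log(\Delta/\epsilon)$.

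Several questions remain open. The two sides of (17) differ in their dependence on the graph, and also when $P\gg\sigma_c^2$. The lower bound does not cover small $d$ or $\kappa=o(\sqrt m)$. We also do not know whether the optimal number of bits is compatible with the full $1/m$ speedup in computation obtained in [1].
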